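# Cross-Family Failure Without a Sign Flip: The Held-Out Phase Diagram of Ridge-Logistic ERM with Many Shortcuts

Claude

*Autonomous unpublished manuscript*

## Abstract

With one shortcut, ridge-logistic ERM does worse than chance only on held-out families that flip the average training correlation (Li, 2026). We determine what replaces this rule when there are many shortcuts, the training families are drawn from a prior, and the model includes interactions. For any number of families, an explicit function of fractional moments of the prior divides held-out families into those with error near zero and those with error near one, up to a boundary layer. The sign-flip rule can then be reversed. On a fresh family from the training prior, the error can alternate between zero and one arbitrarily often as families are added, while training error stays near zero and a linear model succeeds. For sign-symmetric priors every family lies on the boundary, and we obtain the limiting error in closed form. There, failure is certified by the growth of training error when the number of families doubles. The held-out limits also hold for finite-sample kernel ERM at every ridge penalty.

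## 1 Introduction

A common defense against shortcuts is to pool many training families, so that unstable correlations average out. A model with interactions has another option. It can infer from the shortcuts which family an example came from and then apply that family's correlations. What such a model predicts on a new family is the subject of this paper.

Earlier work addresses neighboring questions. Nagarajan et al. (2021) explain shortcut use by linear classifiers. Rosenfeld et al. (2021) construct nonlinear predictors that nearly optimize an invariance objective but fail when correlations reverse. Chen et al. (2022) show that ERM can need a number of families linear in the dimension. For families drawn from a prior (Blanchard et al., 2011), Dwork et al. (2025) characterize worst-case family complexity, and Slavutsky et al. (2026) show in a fixed example that the Bayes predictor built from $m$ families converges at rate $m^{-1/2}$. These results do not give the held-out error of the actual minimizer in high dimension.

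Our starting point is the two-coordinate model of Li (2026), who asks which train-side observations indicate cross-family failure. In that model the training families matter only through their average correlation. Richer family structure, larger models and the full test-family phase diagram are left open. We keep Li's binary construction, allow $d$ shortcuts, and keep the property that makes its objective separate: the score can be any odd function of the input.

Theorem 1 gives the held-out phase diagram, non-asymptotically and for arbitrary product priors. Theorem 2 shows that failure needs neither a sign flip nor a weakened correlation. Theorem 3 computes the error for symmetric priors and gives a train-side certificate. The appendices contain the proofs and a finite-sample counterpart.

The method comes from the random energy model. The variational formula we use is its free energy (Derrida, 1981), and stable limits for such sums are due to Bovier et al. (2002) and Ben Arous et al. (2005). The closest applications to learning concern kernel density estimation (Biroli and Mézard, 2024) and kernel smoothing (Zavatone-Veth and Pehlevan, 2024). Our training-error asymptotics are versions of classical random-coding results (Strassen, 1962; Gallager, 1965; Wyner, 1975), and we claim no novelty for a threshold at the mutual information. The contribution is the description of held-out error below that threshold.

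## 2 Model and Main Results

**Family model.** The label $Y$ is uniform on $\{-1,+1\}$, and the input is $X=(Z,S)\in\{-1,+1\}^{1+d}$ with
$$Z=YA,\qquad S_j=YB_j .$$
Within a family, $Y,A,B_1,\dots,B_d$ are independent signs. The mean $\mathbb EA=\gamma\in(0,1)$ is common to all families, and family $e$ has $\mathbb E_eB_j=\rho_{e,j}$. Put
$$p=\frac{1+\gamma}2,\qquad q=\frac{1-\gamma}2,\qquad b=\log\frac pq .$$
The invariant rule $z$ has error $q$ on every family.

Training mixes $m$ families with equal weights. The correlations $\rho_{e,j}$ are independent, and $\rho_{e,j}$ has law $\nu_j$ on $[-\epsilon_j,\epsilon_j]$, where $0<\epsilon_j\le r<1$. We write $\rho_j$ for a draw from $\nu_j$ and assume that the total shortcut strength
$$D=\sum_{j=1}^d\epsilon_j^2$$
is at least $1$.

A held-out family is a correlation vector $\tau\in[-1,1]^d$ chosen independently of the training families. Its $0$-$1$ error is $R_\tau$. In expectation, a fresh family from the prior is the case $\tau_j=\mathbb E\rho_j$.

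**The learner.** Consider scores
$$g_u(x)=\sum_{|U|\text{ odd}}u_U\prod_{i\in U}x_i ,$$
and minimize the pooled population logistic loss plus $\frac\lambda2\|u\|^2$. For $d=1$ this is exactly Li's learner. Define
$$T(s)=\sum_{e=1}^m\prod_{j=1}^d(1+\rho_{e,j}s_j),\qquad L(s)=\log\frac{T(s)}{T(-s)} .$$
The pooled law is $P(y,z,s)=(1+\gamma yz)\,T(ys)/(m2^{d+2})$.

By Parseval's identity, the objective over all functions is a sum of strictly convex terms, one per input. The term for $x$ has derivative $(P(-1,x)-P(1,x))/2$ at zero, and the pointwise minimizer is odd. Hence, for every $\lambda>0$, the learned classifier is
$$\hat f(z,s)=\operatorname{sign}\bigl(bz+L(s)\bigr),\qquad Y\hat f(X)=\operatorname{sign}\bigl(bA+L(B)\bigr). \tag{1}$$
This is also the pooled Bayes rule, so the results describe the large-sample limit of any Bayes-consistent learner.

**Fractional-moment weights.** For $\theta\in(0,1]$, let
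$$w_j(\theta)=\frac1\theta\log\frac{\mathbb E(1+\rho_j)^\theta}{\mathbb E(1-\rho_j)^\theta},$$
extended continuously to $\theta=0$. The endpoints are $w_j(1)=2\operatorname{artanh}\mathbb E\rho_j$ and $w_j(0)=2\,\mathbb E\operatorname{artanh}\rho_j$. Set
$$\Lambda_\tau(\theta)=\sum_j\Bigl[\tfrac{1+\tau_j}2\log\mathbb E(1+\rho_j)^\theta+\tfrac{1-\tau_j}2\log\mathbb E(1-\rho_j)^\theta\Bigr],$$
$$F_m(\tau)=\inf_{0<\theta\le1}\frac{\log m+\Lambda_\tau(\theta)}\theta,\qquad G_m(\tau)=F_m(\tau)-F_m(-\tau).$$
The function $J_\tau(\theta)=\theta\Lambda_\tau'(\theta)-\Lambda_\tau(\theta)$ is nondecreasing from zero, and the quotient above has derivative $(J_\tau(\theta)-\log m)/\theta^2$. The infimum is therefore attained, possibly as a limit, at
$$\alpha(\tau)=\max\{\theta\in[0,1]:J_\tau(\theta)\le\log m\}.$$
Adding families moves this index toward $1$.

**Theorem 1 (Held-out phase diagram).** *There are $c,C>0$, depending only on $r$ and $\gamma$, such that for all priors $\nu_j$ and all $m\ge1$, $\lambda>0$ and $\tau$,*
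$$\mathbb E\bigl|R_\tau-\mathbf 1\{G_m(\tau)<0\}\bigr|\le C\exp\bigl(-c\,G_m(\tau)^2/D\bigr).$$
*Moreover, $G_m(\tau)=\langle w(\theta),\tau\rangle$ for some $\theta$ between $\alpha(\tau)$ and $\alpha(-\tau)$, and*
$$0\le\inf_{m\ge1}G_m(\tau)-\min_{0\le\theta\le1}\langle w(\theta),\tau\rangle\le C\sqrt D .$$

**Why the average correlation is not enough.** Outside the layer $|G_m|=O(\sqrt D)$, the outcome is decided by a linear vote with weights $w(\theta)$. The average correlations determine only $w(1)$. Up to that layer, a held-out family is safe at every $m$ exactly when it is positively aligned with the whole curve $\theta\mapsto w(\theta)$. The next theorem shows how freely this curve can change sign.

**Theorem 2 (Reversal without a sign flip).** *Let $\nu_0$ be uniform on $[-r,r]$, and let $I_0=\mathbb E_{\nu_0}[(1+\rho)\log(1+\rho)]$. Fix rates $0<\kappa_1<\dots<\kappa_K<I_0$ and an integer $N\ge1$. There are priors $\nu_\sigma$ on $[-r,r]$, indexed by $\sigma\in\{-1,+1\}^K$, which share their first $N$ moments, have mean $\bar\rho>0$, and satisfy the following.*

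*Fix $\lambda,\delta>0$. Let every $\nu_j$ equal $\nu_\sigma$, let $m=\lceil e^{\kappa_kd}\rceil$, and let $d\to\infty$. Uniformly over $\tau$ with $\sum_j\tau_j\ge\delta d$,*
$$\mathbb ER_\tau\to\begin{cases}0,&\sigma_k=+1,\\ 1,&\sigma_k=-1.\end{cases}$$
*In both cases the expected training error tends to $0$, and so does the expected error on $\tau$ of linear ridge-logistic ERM.*

The theorem covers a fresh family from the training prior. It also covers the family in which every shortcut equals the label. Since $G_m$ is odd, when $\sigma_k=-1$ the classifier succeeds on the sign-flipped families $-\tau$. The priors do not depend on $\gamma$, so the reversal also occurs when $\tau_j=\bar\rho>\gamma$, which is benign in the one-shortcut model.

**Passing to symmetric priors.** If shortcuts have no preferred sign, then $G_m\equiv0$ and every held-out family lies on the boundary. To resolve this case we assume:

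**(S)** Each $\nu_j$ is symmetric, and $\rho_j/\epsilon_j$ has a density whose total variation on $\mathbb R$ is at most $M$.

Uniform priors qualify. Under (S), the quantities $\Lambda$, $J$ and $\alpha$ do not depend on $\tau$. Put $I=J(1)$, which is the mutual information between a family and one draw of $B$, and put $V=\Lambda''(1)$. Define
$$\mathcal E(\alpha)=\frac12-\frac{\gamma}{\pi\alpha}\arctan\Bigl(\tan\frac{\pi\alpha}2\,\tanh\frac{b\alpha}2\Bigr).$$
This function decreases strictly from $\mathcal E(0)=\frac12$ to $\mathcal E(1)=q$. Let $\varepsilon_m$ be the expected training error with $m$ families, and let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Exact error and a train-side certificate).** *Assume (S), fix $r,\gamma,M$, and let $D,m\to\infty$ in any manner.*

*(a) Uniformly in $\tau$ and $\lambda$,*
$$\mathbb ER_\tau=\mathcal E(\alpha)+o(1).$$
*If $\liminf\alpha>0$ and $\max_j|\tau_j|\le r$, then also $R_\tau-\mathcal E(\alpha)\to0$ in probability.*

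*(b) The training error is $\varepsilon_m=q\,\Phi\bigl((\log m-I)/\sqrt V\bigr)+o(1)$.*

*(c) Let $\hat\alpha=\bigl(1+\log_2\min\{2,\varepsilon_{2m}/\varepsilon_m\}\bigr)^{-1}$. Then*
$$\mathbb ER_\tau\ge\mathcal E(\hat\alpha)-o(1).$$
*If $\liminf\alpha>\frac12$, then $\mathbb ER_\tau=\mathcal E(\hat\alpha)+o(1)$.*

**Why transition and failure still differ.** The priors, the dimension and the number of families enter (a) through one number. For $\log m\le(1-\delta)I$, training error vanishes and every held-out family has positive excess risk. For $\sqrt D\ll I-\log m\ll D$, training error still vanishes, so on training data the shortcuts override $Z$ almost every time it is wrong. Yet $\alpha\to1$, and every fixed held-out family has vanishing excess risk.

**Finite samples.** Held-out inputs are rare under the pooled law, so one might suspect that these effects require infinite data. Appendix B shows that empirical kernel ridge-logistic ERM follows (1) with rescaled correlations, at every $\lambda$. The reversal occurs for an ordinary Gaussian kernel. The curve $\mathcal E$ occurs with polynomially many families and examples.

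## 3 Closed-Form Checks

The values below are evaluations of the formulas. No simulations were run.

**One shortcut.** For $d=1$, we have $L(s)=2s\operatorname{artanh}\bar\rho_{\rm train}$, where $\bar\rho_{\rm train}$ is the average training correlation. Rule (1) equals $s$ exactly when $\bar\rho_{\rm train}>\gamma$, which is Li's threshold.

**An explicit reversal.** Let each correlation be $0.5$ with probability $0.8$ and $-0.99$ otherwise. Then $\bar\rho=0.202$, $w_j(1)\approx0.41$ and $w_j(0)\approx-0.18$. If $m=e^{o(d)}$, both indices in Theorem 1 tend to $0$, so the error on a fresh family tends to $1$. Once $m$ is large enough that both indices equal $1$, it tends to $0$.

**The symmetric curve.** At $\gamma=0.55$, the value in Li's experiment, Theorem 3 and its proof give these limits.

| $\alpha$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Held-out error | 0.500 | 0.456 | 0.398 | 0.311 | 0.254 | 0.225 |
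| $\varepsilon_{2m}/\varepsilon_m$ | – | – | – | 1.26 | 1.08 | 1 |

Thus a 26% rise in training error upon doubling the families certifies, in the limit, about 31% held-out error. The invariant rule has 22.5%.

## 4 Discussion

The theorems sort train-side observations by what they reveal. Average correlations do not decide failure. Neither does any fixed number of moments of the prior, nor vanishing training error, because Theorem 2 holds these fixed and produces either outcome. The fractional moments of the per-family correlations, together with $m$ and $\tau$, do decide it outside the boundary layer. For symmetric priors, the growth of training error is already a certificate.

The mechanism is that a new input is atypical for every training family. The sum $T(s)$ is then dominated by the few families that explain it least badly, and those families are not representative of the prior. This selection shifts the weights from $w(1)$ to $w(\theta)$. Under symmetry the shift vanishes, but the two labels are still supported by different small sets of families. Their random likelihood ratio overrides the invariant coordinate with constant probability.

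The scope has limits. Shortcuts are independent within a family and under the prior. The learners are the model with all odd interactions and narrow-bandwidth kernel machines, and we prove nothing about networks trained by gradient descent. The boundary layer is resolved only under (S). The training errors in Theorem 3(c) can be exponentially small in $D$, so estimating their ratio may be costly.

## 5 Conclusion

With many shortcuts and an expressive model, the family average is one endpoint of a curve of weights, and the number of training families selects the relevant part of that curve. This yields a held-out phase diagram in which more families can turn success into complete failure, and an exact error law for symmetric priors. Whether trained neural networks show the same reversal remains open.

## A Proofs for the Main Theorems

Constants $c,C>0$ depend only on $r$ and $\gamma$, and on $M$ under (S). They may change between lines. For $s\in\{-1,+1\}^d$, write
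$$H_e(s)=\sum_j\log(1+s_j\rho_{e,j}),\qquad\text{so that}\quad T(s)=\sum_ee^{H_e(s)},\quad\Lambda_s(\theta)=\log\mathbb Ee^{\theta H_1(s)} .$$
The $j$th summand of $H_e(s)$ is at most $C\epsilon_j$ in absolute value. Let $\mathbb P_\theta$ be the law tilted by $e^{\theta H_1(s)-\Lambda_s(\theta)}$. Under it the summands remain independent, and $H_1(s)$ has mean $\Lambda_s'(\theta)$ and variance $\Lambda_s''(\theta)$.

We use two standard inequalities for functions of independent variables.

- *Bounded differences.* If changing variable $j$ changes $f$ by at most $c_j$, then $\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp(-2u^2/\sum_jc_j^2)$.
- *Harris.* An increasing function and a decreasing function have nonpositive covariance. Note that $T(s)$ increases, and $T(-s)$ decreases, in the variables $s_j\rho_{e,j}$.

### Proof of Theorem 1

**Step 1: the mean of $\log T(s)$.** Fix $s$ and drop it from the notation. For $0<\theta\le1$ we have $T^\theta\le\sum_ee^{\theta H_e}$, so Jensen's inequality gives
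$$\mathbb E\log T\le\frac{\log m+\Lambda(\theta)}\theta . \tag{2}$$
We claim that
$$\mathbb E\log T\ge F_m(s)-C\sqrt D . \tag{3}$$

Checking the cases $\alpha<1$ and $\alpha=1$ gives
$$F_m(s)=\Lambda'(\alpha)+\log m-J(\alpha).$$
Let $v=\Lambda''(0)\le CD$. Tilting changes the law of each summand by a density in $[c,C]$, so $cv\le\Lambda''\le Cv$ on $[0,1]$. Let $C_1$ be a large constant.

If $\alpha\sqrt v\le C_1$, then $F_m(s)\le\Lambda'(0)+\log m+CC_1\sqrt v$. The AM–GM inequality gives $\mathbb E\log T\ge\Lambda'(0)+\log m$, and (3) follows.

Otherwise put $\theta=\alpha-C_1/\sqrt v>0$. The event $|H_1-\Lambda'(\theta)|\le2\sqrt{\Lambda''(\theta)}$ has $\mathbb P_\theta$-probability at least $\frac34$. Its untilted probability is therefore at least
$$\tfrac34\exp\bigl(-J(\theta)-2\theta\sqrt{\Lambda''(\theta)}\bigr)\ge\tfrac34e^{-J(\alpha)} .$$
The last inequality holds for large $C_1$, because
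$$J(\alpha)-J(\theta)=\int_\theta^\alpha u\Lambda''(u)\,du\ge cC_1\theta\sqrt v .$$
The number of families for which the event occurs is binomial, with mean $\mu\ge\frac34me^{-J(\alpha)}\ge\frac34$. By the Paley–Zygmund inequality, it exceeds $\mu/2$ with probability at least $\frac1{10}$. In that case
$$\log T\ge\log(\mu/2)+\Lambda'(\theta)-2\sqrt{\Lambda''(\theta)}\ge F_m(s)-C\sqrt D .$$
Changing the column $(\rho_{e,j})_{e\le m}$ changes $\log T$ by at most $C\epsilon_j$. Bounded differences now gives (3).

**Step 2: averaging over the held-out input.** Let $\chi$ be the log moment generating function of one summand. Since $\chi(\theta)/\theta=\int_0^1\chi'(u\theta)\,du$, this quotient is $O(\epsilon_j)$ and its derivative is $O(\epsilon_j^2)$. Hence $\|w(\theta)\|$ and $\|w'(\theta)\|$ are at most $C\sqrt D$, and $\Lambda_\tau(\theta)/\theta$ is $CD$-Lipschitz. Also,
$$\Lambda_\tau(\theta)-\Lambda_{\tau'}(\theta)=\tfrac\theta2\langle w(\theta),\tau-\tau'\rangle . \tag{4}$$
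For $B$ drawn from family $\tau$, it follows that
$$\mathbb E|F_m(B)-F_m(\tau)|\le\mathbb E\sup_\theta|\langle w(\theta),B-\tau\rangle|\le\|w(0)\|+\int_0^1\|w'(\theta)\|\,d\theta\le C\sqrt D .$$
Combining this with (2) and (3), for both $B$ and $-B$, gives
$$|\mathbb EL(B)-G_m(\tau)|\le C\sqrt D .$$

**Step 3: the error.** The variable $L(B)$ is a function of the independent columns $(B_j,\rho_{1,j},\dots,\rho_{m,j})$, with differences at most $C\epsilon_j$. Suppose $|G_m(\tau)|\ge2(b+C\sqrt D)$. Then $bA+L(B)$ has the sign of $G_m(\tau)$ unless $|L(B)-\mathbb EL(B)|\ge|G_m(\tau)|/2$. Bounded differences and (1) give the stated bound. For smaller $|G_m(\tau)|$, the bound holds after enlarging $C$, since $D\ge1$.

**Step 4: the weights.** Evaluate each of the two infima in $G_m(\tau)$ at the other's minimizer, and use (4). This gives
$$\langle w(\alpha(\tau)),\tau\rangle\le G_m(\tau)\le\langle w(\alpha(-\tau)),\tau\rangle .$$
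Continuity yields the representation of $G_m$, and with it the lower bound on $\inf_mG_m$.

For the upper bound, let $\theta$ minimize $\langle w(\theta),\tau\rangle$, and take the real number $m_0=e^{J_{-\tau}(\theta)}\ge1$. Then $\theta$ is a minimizer for $F_{m_0}(-\tau)$, so $G_{m_0}(\tau)\le\langle w(\theta),\tau\rangle$. Rounding $m_0$ up at most doubles it. This raises each of $F_{m_0}(\pm\tau)$ by at most $C\sqrt D$: replace its minimizer $\theta_0$ by $\max\{\theta_0,D^{-1/2}\}$ and use the Lipschitz bound of Step 2. ∎

### Proof of Theorem 2

**Construction.** Let $\Lambda^0(\theta)=\log\mathbb E_{\nu_0}(1+\rho)^\theta$ and $J^0=\theta(\Lambda^0)'-\Lambda^0$. On $[0,1]$, the function $J^0$ increases strictly from $0$ to $I_0$. Define $\theta_k\in(0,1)$ by $J^0(\theta_k)=\kappa_k$, and put
$$\phi_\theta(x)=(1+x)^\theta-(1-x)^\theta .$$

The functions $\phi_{\theta_k}$ and the odd monomials of degree at most $N$ are linearly independent on $[-r,r]$. Indeed, a linear relation extends analytically to $(-1,1)$. Differentiate it and let $x\uparrow1$. The terms $(1-x)^{\theta_k-1}$ diverge at distinct rates, so their coefficients vanish, and then so does the polynomial.

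Their Gram matrix in $L^2(\nu_0)$ is thus invertible. So their span contains a bounded odd function $h_\sigma$ with
$$\int h_\sigma\phi_{\theta_k}\,d\nu_0=\sigma_k,\qquad\int h_\sigma x\,d\nu_0=1,\qquad\int h_\sigma x^l\,d\nu_0=0\quad(3\le l\le N,\ l\text{ odd}).$$
For small $\eta>0$, set $\nu_\sigma=(1+\eta h_\sigma)\nu_0$. These are probability laws with mean $\bar\rho=\eta$ and the same first $N$ moments.

**Held-out error.** The sign of $w_j(\theta)$ is that of $\int h_\sigma\phi_\theta\,d\nu_0$. It therefore equals $\sigma_k$ on a closed interval $U_k\subset(0,1)$ around $\theta_k$ that does not depend on $\eta$.

As $\eta\to0$, we have $J_\tau/d\to J^0$ uniformly in $\theta$, $\tau$ and $d$. So for a small fixed $\eta$ and all large $d$, we have $\alpha(\tau)\in U_k$ for every $\tau$. Theorem 1 then gives
$$\sigma_kG_m(\tau)\ge\delta d\min_{U_k}|w_1| .$$
Since $D=r^2d$, the stated limits follow.

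**Training error.** Summing $\min_yP(y,x)$ over $x$ gives
$$R_{\rm train}=\frac1{m2^d}\sum_s\min\{pT(s),\,qT(-s)\}. \tag{5}$$
By the Harris and Jensen inequalities, for $0<\theta<1$,
$$\frac1m\,\mathbb E\bigl[T(s)^\theta T(-s)^{1-\theta}\bigr]\le\exp\bigl((1-\theta)\log m+\Lambda_s(\theta)+(1-\theta)\Lambda_{-s}(1)\bigr).$$
Since $\Lambda^0(1)=0$ and $(\Lambda^0)'(1)=I_0>\kappa_k$, some $\theta<1$ satisfies $(1-\theta)\kappa_k+\Lambda^0(\theta)<0$. For small $\eta$, the exponent above then tends to $-\infty$ uniformly in $s$. A minimum is at most a weighted geometric mean, so $\mathbb ER_{\rm train}\to0$.

**The linear model.** Let $u^0$ minimize the linear ridge-logistic objective averaged over the prior. That objective belongs to the single family with all correlations equal to $\bar\rho$, so by symmetry $u^0=(u_Z,u_S,\dots,u_S)$.

The trial vector $(0,d^{-3/4},\dots,d^{-3/4})$ has objective tending to $0$. Hence $\|u^0\|\to0$. By Jensen's inequality, also $u_Z\gamma+u_Sd\bar\rho\to\infty$, so $u_Sd\to\infty$. On family $\tau$, the margin of $u^0$ therefore has mean tending to $\infty$ and variance tending to $0$.

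The pooled gradient at $u^0$ is an average of $m$ independent centered vectors, each with second moment at most $d+1$. By strong convexity, the pooled minimizer $\hat u$ satisfies
$$\mathbb E\|\hat u-u^0\|^2\le\frac{d+1}{\lambda^2m}.$$
This is exponentially small, so the two scores differ by $o(1)$ in probability, uniformly on the cube. ∎

### Proof of Theorem 3

Under (S), the law of $(T(s),T(-s))$ does not depend on $s$. Write $H=H_1(s)$ and
$$\omega(u)=1-\exp(-e^u),\qquad\psi(x)=\mathbb E\,\omega(H-x).$$
Then $\frac12\min\{1,e^u\}\le\omega(u)\le\min\{1,e^u\}$, and
$$\mathbb E\exp\bigl(-T(s)e^{-x}\bigr)=(1-\psi(x))^m . \tag{6}$$
Let $\vartheta(x)$ minimize $\Lambda(\theta)-\theta x$ over $[0,1]$. It is nondecreasing in $x$. The quantity $\vartheta x-\Lambda(\vartheta)$ equals $J(\vartheta)$ when $\vartheta<1$, and is at least $J(1)$ otherwise.

**Lemma.** *Under (S), $cD\le\Lambda''\le CD$ on $[-1,2]$. As $D\to\infty$, uniformly in $x\in\mathbb R$ and bounded $v$, with $\vartheta=\vartheta(x)$,*
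$$cD^{-1/2}e^{\Lambda(\vartheta)-\vartheta x}\le\psi(x)\le e^{\Lambda(\vartheta)-\vartheta x}, \tag{7}$$
$$\psi(x+v)=(1+o(1))\,e^{-\vartheta v}\,\psi(x). \tag{8}$$

*Proof.* We first prove a local limit theorem, uniformly in $\theta\in[-1,2]$. Let $\pi_j$ be the density of $\rho_j/\epsilon_j$. Under $\mathbb P_\theta$, the variable $\xi_j=\log(1+s_j\rho_{1,j})/\epsilon_j$ has density
$$y\mapsto\pi_j\Bigl(\frac{e^{\epsilon_jy}-1}{\epsilon_j}\Bigr)\frac{e^{(1+\theta)\epsilon_jy}}{\mathbb E(1+\rho_j)^\theta}.$$
This density has support in $[-C,C]$ and total variation at most $C$. In particular it is bounded, so $\xi_j$ has variance in $[c,C]$. This proves the bounds on $\Lambda''$.

The characteristic function of $\xi_j$ satisfies $|\varphi_j(t)|^2\le(1+ct^2)^{-1}$. For large $|t|$, this follows from $|\varphi_j(t)|\le C/|t|$. For bounded $|t|$, write
$$1-|\varphi_j(t)|^2=\mathbb E\bigl[1-\cos t(\xi_j-\xi_j')\bigr]$$
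with an independent copy $\xi_j'$. The difference is bounded and has a bounded density. So $t(\xi_j-\xi_j')$ is at distance at least $c|t|$ from $2\pi\mathbb Z$ with probability at least $\frac12$, which gives the bound.

Since $1+\epsilon^2y\ge(1+y)^{\epsilon^2}$ for $y\ge0$ and $\epsilon\le1$, the characteristic function of $H$ has modulus at most $(1+ct^2)^{-D/2}$. After standardization, and for $D\ge2$, it is dominated by $(1+ct^2)^{-1}$. It converges pointwise to $e^{-t^2/2}$ by Lindeberg's theorem. Fourier inversion shows that the density $f_\theta$ of $H$ under $\mathbb P_\theta$ satisfies
$$f_\theta(\Lambda'(\theta)+v)=\frac{1+o(1)}{\sqrt{2\pi\Lambda''(\theta)}} \tag{9}$$
uniformly in $\theta\in[-1,2]$ and bounded $v$.

Now take $\theta=\vartheta(x)$, $h_0=\Lambda'(\theta)$ and $\omega_\theta(u)=e^{-\theta u}\omega(u)\le1$. Then
$$\psi(x+v)=e^{\Lambda(\theta)-\theta(x+v)}\int\omega_\theta(h-x)f_\theta(h+v)\,dh . \tag{10}$$
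There are three cases: $x=h_0$; or $\theta=0$ and $x\le h_0$; or $\theta=1$ and $x\ge h_0$. In each, $\omega_\theta(h-x)\ge c$ for $|h-h_0|\le1$. By (9), the integral at $v=0$ lies in $[cD^{-1/2},1]$, which is (7).

By Hoeffding's inequality, the range $|h-h_0|>D^{2/3}$ contributes at most $2e^{-cD^{1/3}}=o(D^{-1/2})$ to the integral. Every other $h$ equals $\Lambda'(\theta')$ for some $\theta'$ with $|\theta'-\theta|\le CD^{-1/3}$. For such $h$, (9) gives
$$\frac{f_\theta(h+v)}{f_\theta(h)}=e^{(\theta-\theta')v}\frac{f_{\theta'}(h+v)}{f_{\theta'}(h)}=1+o(1).$$
This proves (8). ∎

It suffices to prove the theorem along subsequences on which $\alpha\to a\in[0,1]$.

Define $x_m$ by $m\psi(x_m)=1$, and let $\theta_m=\vartheta(x_m)$. By (7), $J(\theta_m)\le\log m$, so $\theta_m\le\alpha$. If $\theta_m<1$, then (7) also gives
$$J(\alpha)\le\log m\le J(\theta_m)+C\log D .$$
Since $J'(\theta)\ge cD\theta$, we conclude that $\theta_m\to a$.

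**Independent stable limits when $a>0$.** By (6) and (8),
$$\mathbb E\exp\bigl(-tT(s)e^{-x_m}\bigr)\to e^{-t^a}.$$
So $T(s)e^{-x_m}$ converges in law to a positive $a$-stable variable $\mathsf S$, with $\mathsf S=1$ if $a=1$.

Let $\Delta(s,s')=\sum_{j:s_j\ne s_j'}\epsilon_j^2$. By symmetry, for $\theta\in[0,1]$,
$$\mathbb E(1+\rho_j)^\theta-\mathbb E(1-\rho_j^2)^{\theta/2}=\tfrac12\mathbb E\bigl[(1+\rho_j)^{\theta/2}-(1-\rho_j)^{\theta/2}\bigr]^2\ge c\theta^2\epsilon_j^2 .$$
Use this, the bound $\omega(u)\le e^{\theta_mu/2}$, and (7). For $x,x'=x_m+O(1)$, we get
$$m\,\mathbb E\bigl[\omega(H_1(s)-x)\,\omega(H_1(s')-x')\bigr]=O\bigl(\sqrt D\,e^{-c\theta_m^2\Delta(s,s')}\bigr).$$

Take a fixed number of points $s^i$ with pairwise $\Delta\ge cD$. The joint Laplace transform of the variables $T(s^i)e^{-x_m}$ is
$$\Bigl(\mathbb E\prod_i\bigl[1-\omega(H_1(s^i)-x_m+\log t_i)\bigr]\Bigr)^m .$$
When the product is expanded, every term with two or more factors $\omega$ has expectation $o(1/m)$. The transform therefore tends to $\exp(-\sum_it_i^a)$, and the limits are independent. In particular, since $\Delta(s,-s)=D$,
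$$L(s)\Rightarrow\log(\mathsf S/\mathsf S')$$
with $\mathsf S'$ an independent copy of $\mathsf S$.

**The case $a=0$.** Here $\log m=o(D)$. Add independent standard Gumbel variables to $\log T(s)$ and $\log T(-s)$, and call the results $Q$ and $Q'$. By the Harris inequality,
$$\mathbb P(Q\le x,\,Q'\le x')=\bigl(1-\psi(x)-\psi(x')+O(\psi(x)\psi(x'))\bigr)^m .$$
Hence $U=m\psi(Q)$ and $U'=m\psi(Q')$ converge to independent exponential variables.

Fix $N$. On the event $U\ge1/N$, (7) gives $J(\vartheta(Q))\le\log(Nm)$, so $\vartheta(Q)=o(1)$. If also $|Q-Q'|\le N$, then (8) gives $U'/U=1+o(1)$, which has vanishing probability. Thus $|Q-Q'|\to\infty$ in probability, and so does $|L(s)|$.

**Part (a).** The law of $L(s)$ is symmetric, atomless and independent of $s$. By (1),
$$\mathbb ER_\tau=p\,\mathbb P(L<-b)+q\,\mathbb P(L<b)=q+\gamma\,\mathbb P(L>b).$$
This tends to $\frac12$ if $a=0$, and to $q$ if $a=1$.

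For $0<a<1$, we use Lamperti's formula (Lamperti, 1958; see James, 2010). It states that $a\log(\mathsf S/\mathsf S')$ has density
$$y\mapsto\frac{\sin\pi a}{2\pi a\,(\cosh y+\cos\pi a)} .$$
Integrating over $y>ab$ gives
$$\mathbb P(L>b)\to\frac12-\frac1{\pi a}\arctan\Bigl(\tan\frac{\pi a}2\tanh\frac{ab}2\Bigr),$$
so $\mathbb ER_\tau\to\mathcal E(a)$.

To see that $\mathcal E$ decreases strictly, fix $0<t<1$. The function $y\mapsto\arctan(t\tan y)$ is convex on $[0,\pi/2)$ and vanishes at $0$. Its quotient by $y$ therefore increases in $y$, and it also increases strictly in $t$.

For concentration, take two independent held-out examples, with agreement vectors $B$ and $B'$. If $\max_j|\tau_j|\le r$, Chebyshev's inequality shows that the four points $\pm B,\pm B'$ have pairwise $\Delta\ge cD$ with probability tending to $1$. The joint stable limit then gives $\mathbb ER_\tau^2\to\mathcal E(a)^2$.

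**Part (b).** Pass to a subsequence on which $\Phi((\log m-I)/\sqrt V)\to u$. We have $\Lambda(1)=0$ and $\Lambda'(1)=I$. With $\omega_1(y)=e^{-y}\omega(y)$,
$$m\psi(\log(m/t))=t\,\mathbb E_1\,\omega_1(H-\log m+\log t)\to tu .$$
Here we used the central limit theorem under $\mathbb P_1$, the limits $\omega_1(-\infty)=1$ and $\omega_1(\infty)=0$, and $V\to\infty$. By (6), $T(\pm s)/m\to u$ in probability.

The Harris and Markov inequalities give
$$\mathbb P\bigl(\min\{T(s),T(-s)\}>my\bigr)\le y^{-2}.$$
So the normalized minimum is uniformly integrable, and (5) yields $\varepsilon_m\to qu$.

**Part (c).** The minimum in (5) is superadditive. Hence $\varepsilon_{2m}\ge\varepsilon_m$ and $\hat\alpha\in[\frac12,1]$. If $a\le\frac12$, the claim follows from (a) and the monotonicity of $\mathcal E$.

Otherwise choose $a'\in(\frac12,a)$. Since $\vartheta$ is nondecreasing, iterating (8) in unit steps gives, for large $D$ and all $y\ge1$,
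$$\mathbb P\bigl(T(s)e^{-x_m}>y\bigr)\le2m\psi(x_m+\log y)\le Cy^{-a'} .$$
By the Harris inequality, the minimum of the two normalized sums has tail at most $Cy^{-2a'}$, so it is uniformly integrable. Then (5) gives
$$\varepsilon_m=\frac{e^{x_m}}m\bigl(\mathbb E\min\{p\mathsf S,q\mathsf S'\}+o(1)\bigr).$$
The index for $2m$ families has the same limit $a$, and (8) gives $x_{2m}-x_m\to(\log2)/a$. Therefore $\varepsilon_{2m}/\varepsilon_m\to2^{1/a-1}$, and $\hat\alpha\to a$. ∎

## B Supplementary Finite-Sample Results

Draw $n_0$ independent examples from each training family, and let $n=mn_0$. For fixed $\beta_0\in(0,1]$ and any $\beta\in(0,\frac12]$, define
$$\mathcal K(x,x')=\frac{1+\beta_0zz'}{1+\beta_0}\prod_{j=1}^d\frac{1+\beta s_js_j'}{1+\beta}.$$
When $\beta_0=\beta$, this is a Gaussian kernel restricted to the cube. Let $\hat g$ minimize the average empirical logistic loss plus $\frac\lambda2\|g\|_{\mathcal K}^2$. Let $T^\beta$ and $L^\beta$ be $T$ and $L$ with every $\rho_{e,j}$ replaced by $\beta\rho_{e,j}$, and put $b_0=2\operatorname{artanh}(\beta_0\gamma)$.

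**Proposition (Kernel ERM).** *Suppose that*
$$n_0e^{-4\beta^2d}\to\infty\qquad\text{and}\qquad n^2e^{-(1-r^2)\beta d/2}\to0 .$$
*Then, for every deterministic sequence of penalties $\lambda>0$ and inputs $(z,s)$,*
$$\operatorname{sign}\hat g(z,s)=\operatorname{sign}\bigl(b_0z+L^\beta(s)+\zeta\bigr),$$
*where $\zeta\to0$ in probability.*

*Proof.* Stationarity gives $\hat g=\sum_ia_iy_i\mathcal K(x_i,\cdot)$ with
$$a_i=\frac1{\lambda n\,(1+e^{y_i\hat g(x_i)})}>0 .$$
For $i\ne k$,
$$\mathbb E\,\mathcal K(x_i,x_k)\le\Bigl(\frac{1+\beta r^2}{1+\beta}\Bigr)^d\le e^{-(1-r^2)\beta d/2}.$$
So $\eta=\sum_{i\ne k}\mathcal K(x_i,x_k)\to0$ in probability.

Every margin satisfies $|y_i\hat g(x_i)-a_i|\le\eta\,a_{\max}$. The largest coefficient belongs to the smallest margin, so
$$a_{\max}-\eta\,a_{\max}\le a_{\min}+\eta\,a_{\max}.$$
Thus $a_{\min}/a_{\max}\to1$ in probability, whatever $\lambda$ is. The ratio of the contributions of the two classes to $\hat g(z,s)$ is therefore $(1+o_{\mathbb P}(1))N_{+}/N_{-}$, where
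$$N_y=\sum_{i:y_i=y}(1+\beta_0z_iz)\prod_j(1+\beta s_{ij}s_j).$$

Given the families, $N_y$ has mean $\frac{n_0}2(1+\beta_0\gamma yz)\,T^\beta(ys)$. Each shortcut factor has mean at least $\frac12$ and variance at most $\beta^2$. The conditional variance of $N_y$ is therefore at most $2n_0e^{4\beta^2d}\,T^\beta(ys)^2$. Chebyshev's inequality completes the proof. ∎

The limits of expected held-out error in Theorems 1, 2 and 3(a) thus hold for $\hat g$, with the priors scaled by $\beta$ and with $b_0$ in place of $b$.

**Reversal for a Gaussian kernel.** Fix $\beta_0=\beta<(1-r^2)/24$ and let $n_0=\lceil e^{5\beta^2d}\rceil$. Apply Theorem 2 on $[-\beta r,\beta r]$, where $I_0\le\beta^2$, and rescale the resulting priors to $[-r,r]$. Both conditions of the proposition hold. So empirical Gaussian-kernel ERM realizes every finite pattern of success and failure on fresh families from the training prior.

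**The exact curve at polynomial size.** Let all correlations be uniform on $[-r,r]$. For fixed $\kappa>0$, take
$$\beta_0=1,\qquad\beta=\sqrt{(\log d)/d},\qquad n_0=d^5,\qquad m=\lceil d^\kappa\rceil .$$
Both conditions hold, and the scaled priors satisfy (S) with $D=r^2\log d$. A Taylor expansion gives $J(\theta)=(1+o(1))\,\theta^2r^2(\log d)/6$. Therefore, at every ridge penalty and on every held-out family,
$$\mathbb ER_\tau\to\mathcal E\bigl(\min\{1,\sqrt{6\kappa}/r\}\bigr).$$
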